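# On the Number of Topological Relations That Must Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Region Connection Calculus describes a spatial scene by giving one topological relation for each pair of regions. Li, Long, Liu, Duckham and Both showed that the RCC5 or RCC8 description of $n$ distinct regions has a unique *prime subnetwork*, from which all other relations follow. Their method starts from the full description. In this paper, we ask how many relations must be computed when the description is unknown and each query reveals the relation of one pair. If the prime subnetwork has $k$ constraints, then $k$ well-chosen queries suffice, but we do not know which they are.

We determine the randomised worst-case cost up to logarithmic factors, allowing unlimited computation between queries. For $48n\le k\le n^2$, it is $\min\{k\sqrt n,n^2\}$ for arbitrary regions and $n\sqrt k$ for discs. Both upper bounds follow from one theorem: if the description belongs to a known class with at most $2^b$ members, where $b\ge n\log n$, then $O(\sqrt{nkb}\log^2 n)$ expected queries suffice, without knowledge of $k$. For $3n\log n\le b\le k\log n$, we construct classes on which this bound, capped at $n^2$, is optimal up to logarithmic factors. As a byproduct, we show that the implications in a description form a partial order with $O(k)$ cover pairs.

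## 1. Introduction

Qualitative spatial reasoning represents a scene by relations between its objects. For topological information, the standard languages are RCC5 and RCC8 [18]. A complete description of $n$ regions, called a *scenario*, contains $\binom n2$ basic constraints, many of which usually follow from the others.

Li et al. [12] gave an exact account of this redundancy. Using distributive subalgebras, they proved that a scenario of distinct regions has a unique irredundant equivalent subset, its prime subnetwork, and computed it in cubic time. In their experiments the prime subnetwork grew roughly linearly with $n$.

This saves storage, but a redundant relation is discarded only after it has been obtained. We ask whether it needs to be obtained at all. An algorithm may query the relation between any two regions, and it stops when its answers entail the whole scenario. It must query each of the $k$ prime constraints. The question is how many other queries it needs in order to find them.

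The table gives the answer. Lower bounds concern the worst scenario with at most $k$ prime constraints. They hold for large $n$, $48n\le k\le n^2$ and $3n\log n\le b\le k\log n$. Logarithms are binary.

| Scenarios of distinct regions | Lower bound | Upper bound |
|---|---|---|
| Worst class with at most $2^b$ members | $\Omega(\min\{\sqrt{nkb/\log n},\,n^2\})$ | $O(\sqrt{nkb}\,\log^2 n)$ |
| All scenarios | $\Omega(\min\{k\sqrt n,\,n^2\})$ | $O(k\sqrt n\,\log^{5/2}n)$ |
| Scenarios of discs | $\Omega(n\sqrt k)$ | $O(n\sqrt k\,\log^{5/2}n)$ |

The upper bounds count the expected queries of a randomised algorithm that never errs and is not told $k$. The lower bounds hold even if the algorithm knows the bound $k$ and may err with probability $1/3$. The upper bound for discs extends to every fixed semi-algebraic family of regions, such as polygons with a bounded number of vertices. Only queries are counted: one component of our algorithm enumerates scenarios and takes exponential time.

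### 1.1 Motivation

Obtaining a relation can be costly. It may require intersecting two detailed geometries, carrying out a survey, or asking a person. One data set in [12] has 1559 regions with over three million vertices, and more than 98% of its relations are redundant.

Our results show how far such redundancy can be exploited in advance. If the prime subnetwork has linear size, about $n^{3/2}$ queries always suffice, and this many can be necessary even for discs. If it has size of order $n^{3/2}$, almost all constraints are still redundant, yet a constant fraction of all pairs may have to be queried. For discs with such a prime subnetwork, about $n^{7/4}$ queries suffice.

Section 2 recalls the constraint languages. Section 3 defines the problem and proves the lower bounds, and Section 4 proves the upper bounds. Section 5 discusses related works, and Section 6 concludes.

## 2. RCC5 and RCC8 Constraint Languages

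### 2.1 Relations and Networks

A *region* is a nonempty regular closed subset of the plane. The basic RCC8 relations are DC (disconnected), EC (externally connected), PO (partial overlap), EQ (equal), TPP and NTPP (tangential and non-tangential proper part), and the converses of the last two. RCC5 merges DC and EC into DR, merges TPP and NTPP into PP, and likewise for the converses. All our results hold for both languages.

A relation is a set of basic relations. We write $R^c$ for the complement of $R$, $\star$ for the universal relation, and $R\diamond S$ for the *weak composition*, the smallest relation containing the composition of $R$ and $S$. Weak composition is associative, has identity EQ, and satisfies the cycle law [6]:

$$
(R\diamond S)\cap T\ne\varnothing\iff (R^{-1}\diamond T)\cap S\ne\varnothing\iff (T\diamond S^{-1})\cap R\ne\varnothing. \tag{1}
$$

The composition tables give, for all basic $\alpha$ and all basic $\beta\neq\mathrm{EQ}$,

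$$
\mathrm{PO}\diamond\mathrm{PO}=\star,\qquad \mathrm{PO}\in\alpha\diamond\mathrm{PO},\qquad \mathrm{PO}\in\beta\diamond\beta^{-1}. \tag{2}
$$

Fix a set $V$ of $n\ge3$ variables. A *scenario* $\Gamma$ assigns a basic relation $\alpha_{xy}$ to each pair of variables, in a way that some regions realise. In particular, $\alpha_{xx}=\mathrm{EQ}$ and $\alpha_{xz}\in\alpha_{xy}\diamond\alpha_{yz}$. It is *all-different* if $\alpha_{xy}\ne\mathrm{EQ}$ whenever $x\neq y$.

We identify a constraint with its converse. A set of constraints *entails* a constraint if all its solutions satisfy that constraint. A constraint of $\Gamma$ is *redundant* if the others entail it. A *prime subnetwork* is an inclusion-minimal subset of $\Gamma$ that entails $\Gamma$.

### 2.2 Distributive Subalgebra and Halfspaces

We call the following relations and their complements *halfspaces*:

- in RCC5: $\{\mathrm{DR}\}$, $\{\mathrm{PP},\mathrm{EQ}\}$, and the converse of the latter;
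- in RCC8: $\{\mathrm{DC}\}$, $\{\mathrm{DC},\mathrm{EC}\}$, $\{\mathrm{NTPP}\}$, $\{\mathrm{TPP},\mathrm{NTPP},\mathrm{EQ}\}$, and the converses of the last two.

Write $\mathcal H$ for the set of halfspaces and $\mathcal D$ for the set of their nonempty intersections, including $\star$. Every basic relation lies in $\mathcal D$.

In RCC8, the members of $\mathcal D$ containing PO are the $3^3$ intersections of complements of the listed relations. The other fourteen are the seven remaining basic relations, $\{\mathrm{DC},\mathrm{EC}\}$, and the relations $\{\mathrm{TPP},\mathrm{NTPP}\}$, $\{\mathrm{TPP},\mathrm{EQ}\}$, $\{\mathrm{TPP},\mathrm{NTPP},\mathrm{EQ}\}$ with their converses. Thus $\mathcal D$ is the distributive subalgebra $\mathcal D^8_{41}$ listed in [12], which consists of the convex relations of [3]. In RCC5, the same count gives the $8+6$ relations of $\mathcal D^5_{14}$.

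**Proposition 1** (from [12]; see also [14]). *The set $\mathcal D$ is closed under converse and weak composition. If some members of $\mathcal D$ intersect pairwise, then they have a common basic relation.*

**Proposition 2** (from [12]). *An all-different scenario has a unique prime subnetwork, which consists of its non-redundant constraints. The constraint between distinct $x$ and $y$ is redundant iff*
$$\{\alpha_{xy}\}=\bigcap_{z\ne x,y}\alpha_{xz}\diamond\alpha_{zy}.$$

We write $k(\Gamma)$ for the size of the prime subnetwork. Every variable occurs in it, since an unconstrained variable could equal another one. Hence $k(\Gamma)\ge n/2$.

## 3. Acquisition and Its Lower Bounds

**Definition 3.** Let $\Gamma$ be an unknown all-different scenario. A *query* names two variables $x,y$ and returns $\alpha_{xy}$. An algorithm *acquires* $\Gamma$ if it outputs $\Gamma$ after receiving answers that entail $\Gamma$.

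By Proposition 2, the answers entail $\Gamma$ iff they include its prime subnetwork. So $k(\Gamma)$ is exactly the cost of acquisition with hindsight. Our lower bounds apply to the easier task of outputting $\Gamma$ with probability at least $2/3$.

**Lemma 4.** *Suppose distinct scenarios are indexed by the vectors $a\in\{1,\dots,q\}^J$, where $q\ge2$. Suppose the relation of each pair of variables depends on at most two coordinates. Suppose also that, once the other coordinates are fixed, it depends on $a_j$ only through whether $a_j$ equals one particular value. Then an algorithm that identifies each of these scenarios with probability at least $2/3$ makes at least $|J|q/24$ expected queries on one of them.*

*Proof.* Choose $a$ uniformly. Fix $j$, all other coordinates, and the random bits of the algorithm. The queries that depend on $a_j$ are now equality tests. Follow the run in which they all fail, until it halts or has tested $q-1$ values. Let $h$ be the number of values tested.

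The algorithm is correct for at most $h+1$ values of $a_j$. It makes at least $i$ tests if $a_j$ is the $i$-th tested value, and at least $h$ if $a_j$ is untested. So it makes at least $h/2$ tests on average.

Now average over what was fixed. The expected number $e_j$ of queries depending on $a_j$ satisfies $2/3\le(2e_j+1)/q$, which gives $e_j\ge q/12$. Each query is counted for at most two values of $j$. ∎

The first application is the familiar lower bound for sorting a union of chains (cf. [5]). We describe the constructions in RCC8. For RCC5, replace each basic relation by the one into which it is merged.

**Proposition 5.** *Let $n\ge8$ and $2n\le k\le n^2$. Identifying an all-different scenario $\Gamma$ of discs with $k(\Gamma)\le k$ requires $\Omega(n\sqrt k)$ expected queries in the worst case.*

*Proof.* Take $q=\lfloor\sqrt k/2\rfloor$ disjoint unit discs. For $1\le j\le n-q$, add a disc of radius $j/n$ concentric with the $a_j$-th unit disc. The scenario is entailed by the DC constraints between unit discs and the NTPP constraints between consecutive concentric discs. There are at most $\binom q2+n\le k$ of these. Lemma 4 applies with $|J|=n-q\ge n/2$. ∎

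A disc in this construction hides one coordinate. A general region can hide many.

**Theorem 6.** *Let $n\ge48^2$, $k\ge48n$ and $3n\log n\le b\le k\log n$. There is a class of at most $2^b$ all-different scenarios, each with $k(\Gamma)\le k$, whose identification requires*
$$\Omega\big(\min\{\sqrt{nkb/\log n},\ n^2\}\big)$$
*expected queries in the worst case. For $b=k\log n$, this is $\Omega(\min\{k\sqrt n,n^2\})$.*

*Proof.* Put
$$
r=\Big\lfloor\min\Big\{\frac b{n\log n},\frac k{16n},\frac{\sqrt n}{16}\Big\}\Big\rfloor,\qquad
q=\Big\lfloor\min\Big\{\sqrt{\frac k{4r}},\frac n{8r}\Big\}\Big\rfloor .
$$
Then $r\ge3$, $q\ge\sqrt n\ge16r$, $rq\le n/8$ and $4rq^2\le k$. We use the following subsets of the grid $G=\{1,\dots,r\}\times\{1,\dots,q\}$:

- $\varnothing$, $G$, all singletons $\{g\}$, and their complements;
- the rows $R_i=\{i\}\times\{1,\dots,q\}$;
- the sets $B_{ia}=(G\setminus R_i)\cup\{(i,a)\}$;
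- $M=n-(3rq+r+2)\ge n/2$ *transversals*, each containing one point of every row.

The transversals have fixed, pairwise different traces on the first two rows. This is possible because $M\le q^2$. Their remaining $(r-2)M$ coordinates are arbitrary and index the class, which therefore has at most $n^{rn}\le2^b$ members.

Choose disjoint closed discs $D_0$ and $D_g$ $(g\in G)$. Represent a set $X$ by the region $D_0\cup\bigcup_{g\in X}D_g$. Strict inclusion becomes TPP, and incomparability becomes PO.

Every strict inclusion between our sets is a chain of inclusions of the following kinds:

- $\varnothing\subset\{g\}$, $\{(i,a)\}\subset R_i$, $\{(i,a)\}\subset B_{ia}$ and $G\setminus\{g\}\subset G$;
- $\{(i,a)\}\subset X$ and $X\subset B_{ia}$, for a transversal $X$ containing $(i,a)$;
- $R_i\subset B_{ja}$ for $i\ne j$, and $B_{ia}\subset G\setminus\{(i,c)\}$ for $c\ne a$.

Keep the corresponding constraints. Also keep $\varnothing\ \mathrm{TPP}\ G$, and $\{g\}\ \mathrm{PO}\ (G\setminus\{g\})$ for every $g$. The number of constraints kept is at most
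$$5rq+2rM+r^2q+rq^2+1\le4rq^2\le k.$$

These constraints entail the scenario. They force every strict inclusion to be a proper part. None can be NTPP, since this would force $\varnothing\ \mathrm{NTPP}\ G$. Any two regions overlap in the region representing $\varnothing$. Finally, if $g\in X\setminus Y$, then $X$ cannot be part of $Y$, since $\{g\}$ would then be part of $G\setminus\{g\}$.

The only relations that vary are those between a transversal $X$ and one of $\{(i,a)\}$, $B_{ia}$, $G\setminus\{(i,a)\}$. Each depends only on whether $(i,a)\in X$. Lemma 4 gives the bound
$$(r-2)Mq/24=\Omega(\min\{n\sqrt{kr},\,n^2\}).$$
If $r=\lfloor\sqrt n/16\rfloor$, this is $\Omega(n^2)$, because $k\ge16nr$. Otherwise $r=\Omega(b/(n\log n))$, because $b\le k\log n$. The claim follows in both cases. ∎

## 4. Acquiring a Scenario

In this section, $\Gamma$ is an unknown all-different scenario. Until Theorem 15, we assume that we know a bound $k\ge k(\Gamma)$ and a class $\mathcal C\ni\Gamma$ with at most $2^b$ members.

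Section 4.1 turns $\Gamma$ into a partial order with few cover pairs. Our aim is then to find, for each node $t$ of this order, a short list of nodes below $t$ that lie above most other nodes below $t$. Section 4.2 provides the sampling tools, Section 4.3 builds the lists, and Section 4.4 keeps them short. Section 4.5 uses the lists to acquire $\Gamma$.

### 4.1 The Implication Order

A *node* is a pair $(x,\sigma)\in V\times\mathcal H$. The number $N$ of nodes is $6n$ or $12n$. Define
$$(x,\sigma)\le(y,\tau)\quad\text{iff}\quad\sigma\diamond\alpha_{xy}\subseteq\tau .$$
This says that a region related to $x$ by $\sigma$ must be related to $y$ by $\tau$. One query decides a comparison of two nodes. For each variable $x$, let
$$T_x=\{(y,\tau):\alpha_{xy}\in\tau\}.$$

**Lemma 7.** *Let $R,S\in\mathcal D$ and $\tau\in\mathcal H$ satisfy $R\diamond S\subseteq\tau$. Then some halfspace $\rho\supseteq R$ satisfies $\rho\diamond S\subseteq\tau$.*

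*Proof.* By (1), $R$ is disjoint from $R'=\tau^c\diamond S^{-1}\in\mathcal D$. The halfspaces containing $R$ intersect pairwise, and their intersection is $R$. By Proposition 1, one of them is disjoint from $R'$. Now apply (1) again. ∎

We say that $v$ *covers* $p$ if $p<v$ and no node lies strictly between them.

**Proposition 8.** *The relation $\le$ is a partial order with at most $K=576k$ cover pairs. Each $T_x$ is upward closed, and each of its members lies at or above a node of the form $(x,\sigma)\in T_x$.*

*Proof.* Reflexivity is clear. Transitivity and the upward closure of $T_x$ follow from $\alpha_{xz}\in\alpha_{xy}\diamond\alpha_{yz}$.

Suppose $(x,\sigma)\le(y,\tau)\le(x,\sigma)$. If $x=y$, then $\sigma=\tau$. If $x\ne y$, then $\sigma\diamond\alpha_{xy}\diamond\alpha_{xy}^{-1}\subseteq\sigma$. By (2), we obtain successively $\sigma\diamond\mathrm{PO}\subseteq\sigma$, $\mathrm{PO}\in\sigma$ and $\sigma=\star$, a contradiction. So $\le$ is antisymmetric.

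Next, suppose $(x,\sigma)<(y,\tau)$, where $x\neq y$ and the constraint between them is redundant. By (1), $\alpha_{xy}\notin\sigma^{-1}\diamond\tau^c$. By Propositions 1 and 2, there is $z\ne x,y$ such that $\alpha_{xz}\diamond\alpha_{zy}$ is disjoint from $\sigma^{-1}\diamond\tau^c$. Hence $(\sigma\diamond\alpha_{xz})\diamond\alpha_{zy}\subseteq\tau$. Lemma 7 gives $\rho$ with
$$(x,\sigma)<(z,\rho)<(y,\tau).$$
Thus the variables of a cover pair are equal or are joined by a prime constraint. There are at most $144(n+2k)\le576k$ such pairs.

Finally, if $(y,\tau)\in T_x$, apply Lemma 7 with $R=\{\mathrm{EQ}\}$ and $S=\{\alpha_{xy}\}$. It gives $\sigma\ni\mathrm{EQ}$ with $(x,\sigma)\le(y,\tau)$. ∎

Note that $K\ge N$.

### 4.2 Predictions and Exposed Pairs

We use the halving rule [13]. For each pair of variables, we predict the relation that is most frequent among the members of $\mathcal C$ agreeing with the answers so far. An answer that differs from its prediction is a *surprise*. Predictions are recomputed after each surprise, and only then.

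Each surprise at least halves the number of candidates, so there are at most $b$ surprises. Predictions always agree with earlier answers. Through the definition of $\le$, they also predict every comparison of nodes.

Fix an integer $s$ with $1\le s\le N$. To *settle* a node $(x,\sigma)$ is to query all pairs containing $x$ and to mark the node as settled. Comparisons involving a settled node are always predicted correctly.

Each node $t$ has a list $L(t)$ of nodes verified to lie strictly below $t$. Write $L^\circ(t)$ for its unsettled members. We will ensure that $|L^\circ(t)|\le s$ whenever we sample from this set.

**Definition 9.** A pair of nodes $(p,t)$ is *exposed* if $p<t$ and no $u\in L(t)$ satisfies $p\le u$. It *looks exposed* if this holds for the predicted comparisons.

A pair that does not look exposed has a *reason*: either the prediction that $p<t$ fails, or a prediction $p\le u$ with $u\in L(t)$. We select one reason by a fixed rule. To *test* $(p,t)$, we proceed as follows.

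- If it does not look exposed, make the comparison in its reason.
- If it looks exposed, compare $p$ with $t$ and with a uniformly random member of $L^\circ(t)$, if there is one.

If an exposed pair does not look exposed, its reason is false and its test causes a surprise. If an unexposed pair looks exposed, its test causes a surprise with probability at least $1/s$. Indeed, either $p<t$ is mispredicted, or $p\le u$ is mispredicted for some $u\in L(t)$, and such a $u$ is unsettled.

To *probe a set at rate* $\theta$ is to test $\lceil10\theta^{-1}\ln N\rceil$ independent uniform members, stopping at the first surprise. Probing the empty set does nothing. A probe *misleads* if it ends without surprise although a single random test had surprise probability at least $\theta$. Given the past, this happens with probability at most $N^{-10}$.

We use two subroutines.

**Estimate$(J)$**, for a set $J$ of pairs. Let $A$ be the set of pairs in $J$ that look exposed. Probe $J$ at rate $1/s$ and $A$ at rate $1/(2s)$. After any surprise, start again. Otherwise return $A$.

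**Offer$(p,t)$.** Test $(p,t)$ until a test causes no surprise. If the pair then looks exposed, add $p$ to $L(t)$.

After an offer, $(p,t)$ is not exposed. If $p$ was added, then $p<t$ has been verified.

**Lemma 10.** *Each attempt of Estimate$(J)$ costs $O(s\log N)$ queries. If no probe misleads, then at least half of the returned set $A$ is exposed, and at most $|J|/s$ pairs of $J\setminus A$ have a false reason. In particular, at most $|J|/s$ exposed pairs of $J$ lie outside $A$.*

*Proof.* The cost is immediate. If more than half of $A$ were unexposed, a random test on $A$ would cause a surprise with probability at least $1/(2s)$. If more than $|J|/s$ reasons were false, a random test on $J$ would do so with probability at least $1/s$. In either case, a probe of the last attempt would have misled. ∎

### 4.3 Building the Lists

The lists are built in *phases*. A phase starts with a set $Y$ of $m>s$ unsettled nodes, called *targets*, and empties their lists. Put $d=m/s$. A target is *active* until it is settled or *postponed*.

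The first phase takes all nodes as targets. Each later phase takes the targets that were postponed in the preceding phase and are still unsettled. When at most $s$ targets remain, we give them empty lists and stop.

Within a phase, write
$$X(p)=\{t\text{ active}:(p,t)\text{ is exposed}\}.$$
A node will be deleted from a list only when a larger node is in that list. Hence $X(p)$ can only shrink during the phase. To *estimate* $X(p)$ is to call Estimate on the pairs $(p,t)$ with $t$ active, and to read the result as a set of targets.

We would like to treat the nodes from the top down, but the order is unknown. We therefore draw $\lceil10s\ln N\rceil$ independent uniform members of $Y$ and compare them with every node. The *fingerprint* of $p$ is the set of sampled targets strictly above $p$. Nodes with the same fingerprint form a *group*.

We treat the groups in order of increasing fingerprint size, and call the nodes of completed groups *finished*. If $p<v$, the fingerprint of $v$ is contained in that of $p$. So the finished nodes form an upward closed set. This set contains everything strictly above a maximal node of the current group.

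We say that the sample *misleads* if the following statement fails:

$$
\text{if }p\le v\text{ lie in one group, then }|\{t\in Y:p<t,\ v\not<t\}|\le d. \tag{3}
$$

A fixed set of more than $d$ targets escapes the sample with probability at most $N^{-10}$. So the sample misleads with probability at most $N^{-8}$.

Algorithm 1 treats one group. Its subroutine Shorten, given in Section 4.4, either brings $|L^\circ(t)|$ below $s$ or makes $t$ inactive.

> **Algorithm 1: treating a group $G$.**
> For $f=m,m/2,m/4,\dots$, as long as $f\ge32d$, perform the following round.
>
> 1. For every $v\in G$, obtain an estimate $A_v$ of $X(v)$. Postpone every active target that lies in more than $8f(N/m)\log N$ of these sets.
> 2. For each $p\in G$ in turn, obtain a new estimate $A$ of $X(p)$. If $|A|\ge f/4$, do the following.
>    - (a) Put $B=\{w\in G:|A_w\cap A|\ge|A|/4\}$. Start with $v=p$ and scan $B$, replacing $v$ by $w$ whenever $v<w$.
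>    - (b) Obtain a new estimate $A'$ of $X(v)$. For each $t\in A'$ that is still active, call Offer$(v,t)$, and then call Shorten$(t)$ if $|L^\circ(t)|=s$.

**Lemma 11.** *Suppose no probe or sample misleads. Then the following hold in each phase.*

1. *Every node $v$ selected in step 2(a) is maximal in its group, and is selected only once.*
2. *Every finished node $p$ satisfies $|X(p)|\le32d$.*
3. *Step 2(b) makes $O(Kd)$ offers in total, not counting those inside Shorten. The scans cost $O((KN/s)\log N)$ queries in total.*
4. *Step 1 postpones at most $m/4$ targets in total.*

*Proof.* Let $p\le w$ lie in one group. If $(p,t)$ is exposed and $w<t$, then $(w,t)$ is exposed. So (3) gives

$$|X(p)\setminus X(w)|\le d. \tag{4}$$

We show by induction that $|X(p)|\le f$ for all $p\in G$ at the start of round $f$. This is clear for $f=m$. Consider $p$ in step 2. If $|A|<f/4$, then $|X(p)|<f/4+d\le f/2$.

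Otherwise $|A|\ge f/4\ge8d$. Take any $w\in G$ with $w\ge p$. At least half of $A$ lies in $X(p)$, and by (4), all but $d$ of these targets lie in $X(w)$. Since $X(w)$ has only shrunk since step 1, all but $d$ of its members lie in $A_w$. Therefore
$$|A_w\cap A|\ge|A|/2-2d\ge|A|/4,$$
and $w\in B$. No member of $B$ lies strictly above the final value of $v$, since the scan would have moved to it. Thus $v$ is maximal in $G$. Moreover, (4) gives

$$|X(v)|\ge f/8-d\ge3f/32>d. \tag{5}$$

After step 2(b), we have $|X(v)|\le d$. By (5), $v$ is not selected again. By (4), $|X(p)|\le2d\le f/2$. This completes the induction and proves statements 1 and 2.

Let $c_v$ be the number of nodes covering a selected node $v$. All of them are finished. If $t\in X(v)$, then some $w$ covering $v$ satisfies $w\le t$, and either $w=t$ or $t\in X(w)$. Hence, when $v$ is selected,
$$|X(v)|\le c_v(32d+1)\le33c_vd.$$
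Step 2(b) therefore makes at most $66c_vd$ offers for $v$.

Each target in $A$ survived step 1, so double counting gives $|B|\le32f(N/m)\log N$. By (5), $f=O(c_vd)$, and so $|B|=O(c_v(N/s)\log N)$. Statement 3 follows from $\sum_vc_v\le K$.

Finally, $|A_v|\le2f$ in step 1. So a round postpones at most $|G|m/(4N\log N)$ targets there. Each group has at most $\log N$ rounds, and the group sizes add up to $N$. This proves statement 4. ∎

### 4.4 Keeping the Lists Short

A long list either can be simplified or lets us discover many cover pairs. To record these discoveries, each node $p$ has a set $U(p)$ of nodes verified to lie strictly above $p$. These sets start empty and are kept across phases. An unsettled node will always have $|U(p)|<s$.

We call $p\in L^\circ(t)$ *improvable through* $v$ if $v\in L(t)\cup U(p)$ and $p<v<t$. It *looks improvable* through such a $v$ if both comparisons are predicted to hold.

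> **Algorithm 2: Shorten$(t)$.**
> Repeat while $t$ is active and $|L^\circ(t)|=s$.
>
> 1. If some $p\in L^\circ(t)$ looks improvable through some $v$, check $p<v$ and $v<t$. If neither check causes a surprise, call Offer$(v,t)$ and then delete $p$ from $L(t)$. In either case, restart the loop.
> 2. Otherwise, probe $L^\circ(t)$ at rate $1/2$. Here the test of $p$ checks $p<v$ and $v<t$ for all $v\in L^\circ(t)\cup U(p)$. After a surprise, restart the loop.
> 3. Call Estimate on the pairs $(w,t)$ with $w$ finished, obtaining $A$. If $|A|>256N/s$, postpone $t$ and return.
> 4. Record the current reasons of these pairs outside $A$, and check all of them. Let $E$ be the set of finished $w$ such that $(w,t)\in A$ or its recorded reason is false. Settle $t$.
> 5. For each $p\in L^\circ(t)$, start with $v=t$ and scan $E$, replacing $v$ by $w$ whenever $p<w<v$. Add the final $v$ to $U(p)$. Afterwards, settle all unsettled nodes $p$ with $|U(p)|\ge s$.

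After the offer in step 1, some member of $L(t)$ lies at or above $v$, and hence strictly above $p$. So the deletion has the property promised in Section 4.3. The size of $L^\circ(t)$ can exceed $s$ only between this offer and this deletion, when no test is made.

**Lemma 12.** *Suppose no probe or sample misleads. Then step 3 of Shorten postpones at most $m/4$ targets in a phase. Over all phases, steps 4 and 5 cost $O(KN/s)$ queries.*

*Proof.* A target postponed in step 3 belongs to $X(w)$ for more than $128N/s$ finished nodes $w$. It already belonged to these sets when their nodes became finished. By Lemma 11, there are at most $32Nd$ such memberships in a phase. So at most $32Nd/(128N/s)=m/4$ targets are postponed.

Now consider an execution of steps 4 and 5. By Lemma 10, $|E|\le257N/s$. The execution therefore costs $O(N)$ queries, apart from the settling at the end of step 5. Also, $E$ contains every finished $w$ for which $(w,t)$ is exposed.

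In step 2, no member of $L^\circ(t)$ looked improvable. If $p$ was improvable through $v$, then one of the two comparisons was mispredicted. So $v$ was unsettled, and the test of $p$ would have caused a surprise. As the probe did not mislead, at least $s/2$ members of $L^\circ(t)$ are not improvable.

Let $p$ be one of them, and let $p<w<t$. Every member of $L(t)$ was selected in Algorithm 1 or lies above a node so selected. By Lemma 11(1), $w$ is finished. The pair $(w,t)$ is exposed, because $w\le u\in L(t)$ would make $p$ improvable through $u$. Hence $w\in E$.

Thus $E$ contains all nodes strictly between $p$ and $t$, and the scan ends at a node $v$ that covers $p$. Since $p$ was not improvable, either $v=t$ or $v$ is new in $U(p)$.

A cover pair $(p,v)$ arises at most once with $v=t$, because $t$ is then settled. It also arises at most once with $v$ new in $U(p)$. So steps 4 and 5 are executed at most $2K/(s/2)=4K/s$ times. They add at most $4K$ entries to the sets $U(p)$, and hence step 5 settles at most $4K/s$ nodes. Settling a node costs fewer than $N$ queries. ∎

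### 4.5 The Acquisition Algorithm

Suppose all phases are complete. Write $\widehat T_x$ for the set obtained by using the predicted relations in the definition of $T_x$. A *root* of a set $T$ of nodes is a node $t\in T$ with $L(t)\cap T=\varnothing$.

> **Algorithm 3: confirming the predictions.**
> While some $\widehat T_x$ has a root $t=(y,\tau)$ such that $y\ne x$ and $\{x,y\}$ has not been queried, do the following.
>
> 1. Query $\{x,y\}$.
> 2. If $L^\circ(t)\ne\varnothing$, choose a uniform $(z,\rho)\in L^\circ(t)$, and query $\{x,z\}$ unless $z=x$.
>
> Then output the predicted relations.

**Lemma 13.** *When Algorithm 3 stops, its output is $\Gamma$ and the answers entail $\Gamma$. This holds even if some probe or sample has misled.*

*Proof.* Let $\Gamma'$ be any scenario agreeing with the answers, and let $T'_x$ be its sets. Every root of $\widehat T_x$ lies in $T'_x$, since the relevant relation is known.

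If $u\in L(t)\cap T'_x$, then $t\in T'_x$, because the verified comparison $u\le t$ also holds in $\Gamma'$. Induction along the order of $\Gamma$ now gives $\widehat T_x\subseteq T'_x$.

So every halfspace containing a predicted relation contains the corresponding relation of $\Gamma'$. A basic relation is the intersection of the halfspaces containing it. Hence $\Gamma'$ equals the output. ∎

**Proposition 14.** *With probability at least $9/10$, the phases and Algorithm 3 together use*
$$O\Big((b+n\log^2n)\,s\log n+\frac{kn}{s}\log^2n\Big)$$
*queries.*

*Proof.* As long as nothing misleads, Lemmas 11 and 12 show that each phase at least halves the number of targets. There are then $O(\log N)$ phases, and their values of $d$ add up to at most $2N/s$.

*Probability.* A phase makes $O(N\log N)$ calls to Estimate. It also makes at most $N$ probes in step 2 of Shorten that end without surprise. Every additional attempt of Estimate, and every other such probe, accounts for a surprise. There are at most $\min\{b,n^2\}$ surprises. So $O(N^2)$ probes and samples occur up to the first one that misleads. For large $n$, with probability at least $19/20$ none misleads. Bounded $n$ is handled by querying all pairs.

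Call a test, or an iteration of Algorithm 3, *risky* if, given the past, it causes a surprise with probability at least $1/s$. The expected number of risky steps is at most $sb$. By Markov's inequality, with probability at least $19/20$ there are at most $20sb$ of them. We assume from now on that both events occur.

*Sampling and scanning.* By the count above, the estimates, the probes and the fingerprints cost $O((b+N\log^2N)s\log N)$ queries. The scans of Algorithm 1 cost $O((KN/s)\log^2N)$ by Lemma 11. Steps 4 and 5 of Shorten cost $O(KN/s)$ by Lemma 12.

*Offers.* Algorithm 1 itself makes $O(KN/s)$ offers over all phases. Consider an offer $(v,t)$ inside Shorten that adds $v$ to $L(t)$. If the pair was unexposed, its last test was risky. If it was exposed, then $v$ is finished and $t$ now leaves $X(v)$. By Lemma 11(2), this happens at most $32Nd$ times in a phase.

Hence there are $O(KN/s+sb)$ additions to lists in all. Every execution of step 1 of Shorten causes a surprise or deletes an added node. An offer costs $O(1)$ queries, plus $O(1)$ for each surprise it causes. So all offers and all executions of step 1 cost $O(KN/s+sb)$ queries.

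*Confirmation.* By Lemma 11(2), the number of exposed pairs $(p,t)$ with $t$ unsettled is at most $64N^2/s+Ns$ after the last phase. The second term accounts for the final targets, whose lists are empty.

Consider an iteration of Algorithm 3 with variable $x$ and node $t$. The node $t$ is unsettled, and the choice $(x,t)$ is never repeated. If $t$ is not a root of $T_x$, then either $t\notin T_x$, or some $u\in L(t)$ lies in $T_x\setminus\widehat T_x$. Such a $u$ is unsettled, so in both cases the iteration is risky.

If $t$ is a root of $T_x$, Proposition 8 gives a node $p=(x,\sigma)\in T_x$ with $p<t$. Since $T_x$ is upward closed and disjoint from $L(t)$, the pair $(p,t)$ is exposed. This pair determines $(x,t)$. So there are $O(sb+N^2/s+Ns)$ iterations.

Adding these costs, and using $N=O(n)$ and $N\le K=O(k)$, proves the bound. ∎

We can now prove the main result.

**Theorem 15.** *Let $\mathcal C$ be a class of at most $2^b$ all-different RCC5 or RCC8 scenarios on $n$ variables, where $b\ge n\log n$. There is a randomised algorithm that, given $\mathcal C$ and $b$, acquires every $\Gamma\in\mathcal C$ with*
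$$O\Big(\sqrt{nk\min\{b,\,k\log n\}}\ \log^2n\Big)$$
*expected queries, where $k=k(\Gamma)$ is not known to the algorithm.*

*Proof.* A scenario is determined by its prime subnetwork. So at most $(4n^2)^\kappa\le2^{4\kappa\log n}$ all-different scenarios have $k(\Gamma)\le\kappa$.

For $\kappa=n,2n,4n,\dots$, run the procedure above on the members of $\mathcal C$ with at most $\kappa$ prime constraints, using
$$b_\kappa=\min\{b,\,4\kappa\log n\},\qquad s=\big\lceil\sqrt{n\kappa/b_\kappa}\,\big\rceil .$$
Since $b_\kappa\ge n\log n$, the bound in Proposition 14 is at most $Q(\kappa)=c\sqrt{n\kappa b_\kappa}\log^2n$ for an absolute constant $c$. Abandon the run if it exceeds $Q(\kappa)$ queries or no candidate remains. If $\kappa$ exceeds $n^2$, query all pairs instead.

The proof of Lemma 13 uses only that the lists are verified and that the predictions agree with the answers. So every completed run acquires $\Gamma$, even if $\kappa<k$. Each run with $\kappa\ge k$ completes with probability at least $9/10$. Finally,
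$$\sqrt2\,Q(\kappa)\le Q(2\kappa)\le2Q(\kappa).$$
The expected total cost is therefore $O(Q(\max\{k,n\}))$. Since $k\ge n/2$, this is the stated bound. ∎

**Corollary 16.** *Every all-different RCC5 or RCC8 scenario can be acquired with $O(k\sqrt n\log^{5/2}n)$ expected queries, where $k=k(\Gamma)$. The best worst-case ratio of expected queries to $k(\Gamma)$ lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log^{5/2}n)$.*

*Proof.* Apply Theorem 15 to the class of all such scenarios, and Theorem 6 with $k=48n$ and $b=k\log n$. ∎

A *semi-algebraic family* consists of regions described by one fixed first-order formula over the ordered field of reals, with a fixed number of real parameters.

**Corollary 17.** *Fix a semi-algebraic family. Every all-different scenario of regions from this family can be acquired with $O(n\sqrt k\log^{5/2}n)$ expected queries, where $k=k(\Gamma)$ and the constant depends on the family.*

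*Proof.* The basic relations are first-order definable through inclusion, intersection and interior. By quantifier elimination, a scenario is determined by the signs of $O(n^2)$ polynomials of bounded degree in the $\Theta(n)$ parameters of its regions. For $M\ge\ell$, any $M$ polynomials of bounded degree in $\ell$ variables have $(O(M/\ell))^\ell$ sign patterns [17]. So Theorem 15 applies with $b=O(n\log n)$. ∎

By Proposition 5, this is optimal for discs up to logarithmic factors when $2n\le k\le n^2$.

## 5. Related Works

Our starting point is the work of Li et al. [12]. Their characterisation of redundancy and their intersection property of distributive subalgebras yield Proposition 8. Sioutis et al. [19] compute prime subnetworks of large networks more efficiently, and Lagerkvist et al. [11] study how large a non-redundant network can be. In these works the constraints are given.

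Mouhoub et al. [16] and Belaid et al. [2] learn qualitative networks from queries and use path consistency to avoid some of them. They allow disjunctive networks, which we do not treat. To our knowledge, the number of queries has not previously been bounded in terms of the prime subnetwork.

The closest query bounds concern partial orders. Faigle and Turán [7] studied both finding an unknown order and verifying a proposed one. Daskalakis et al. [5] obtained the optimal bound $O(n(w+\log n))$ for orders of width $w$. This bound is quadratic when $w=\Theta(n)$. Such width is compatible with a linear prime subnetwork, as the transversals in Theorem 6 show when $k=O(n)$. Corollary 16 then gives $O(n^{3/2}\log^{5/2}n)$, and it also covers disjointness and contact.

Several of our tools come from earlier work. The halving rule [13] and the use of random samples to find errors in a hypothesis [1] are standard in learning theory. Predicting comparisons and repairing the predictions through random checks is a technique of generalised sorting [8, 10, 15]. In that problem the hidden order is total but only some pairs may be compared, and $O(n\log n)$ expected comparisons are now known to suffice [4]. Jiang et al. [9] use predictions with about $\sqrt n$ errors per vertex for partial orders, with bounds that depend on the width. The additional ingredients here are the implication order and the two arguments, in Lemmas 11 and 12, that charge the cost of searching to its cover pairs.

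## 6. Conclusion

We have determined, up to logarithmic factors, the randomised worst-case number of queries needed to acquire a topological scenario of distinct regions. For $48n\le k\le n^2$, it is $\min\{k\sqrt n,n^2\}$ in general and $n\sqrt k$ for discs. The difference is explained by the number of scenarios that the regions can realise.

Two questions remain open. The halving rule is the only part of our algorithm that needs more than polynomial time, and we do not know whether the same query bounds can be reached in polynomial time. We also do not know whether a deterministic algorithm can reach them.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning* 2 (1988), 319–342.

[2] M.-B. Belaid, N. Belmecheri, A. Gotlieb, N. Lazaar, H. Spieker. Query-driven qualitative constraint acquisition. *Journal of Artificial Intelligence Research* 79 (2024), 241–271.

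[3] P. Chandra, A. K. Pujari. Minimality and convexity properties in spatial CSPs. *ICTAI*, 2005.

[4] M. Daliri, L. Mackey. Optimal generalized sorting. arXiv:2612.06291, 2026.

[5] C. Daskalakis, R. M. Karp, E. Mossel, S. Riesenfeld, E. Verbin. Sorting and selection in posets. *SIAM Journal on Computing* 40 (2011), 597–622.

[6] I. Düntsch. Relation algebras and their application in temporal and spatial reasoning. *Artificial Intelligence Review* 23 (2005), 315–357.

[7] U. Faigle, Gy. Turán. Sorting and recognition problems for ordered sets. *SIAM Journal on Computing* 17 (1988), 100–113.

[8] Z. Huang, S. Kannan, S. Khanna. Algorithms for the generalized sorting problem. *FOCS*, 2011.

[9] S. H.-C. Jiang, W. Wang, Y. Zhang, Y. Zhang. Algorithms for the generalized poset sorting problem. arXiv:2304.01623, 2023.

[10] W. Kuszmaul, S. Narayanan. Stochastic and worst-case generalized sorting revisited. *FOCS*, 2021.

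[11] V. Lagerkvist, J. Groven, L. Eriksson. Towards single exponential time for temporal and spatial reasoning: a study via redundancy and dynamic programming. arXiv:2605.21267, 2026.

[12] S. Li, Z. Long, W. Liu, M. Duckham, A. Both. On redundant topological constraints. *Artificial Intelligence* 225 (2015), 51–76. arXiv:1403.0613.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2 (1988), 285–318.

[14] Z. Long, S. Li. On distributive subalgebras of qualitative spatial and temporal calculi. *COSIT*, 2015.

[15] P. Lu, X. Ren, E. Sun, Y. Zhang. Generalized sorting with predictions. *SOSA*, 2021.

[16] M. Mouhoub, H. Al Marri, E. Alanazi. Learning qualitative constraint networks. *TIME*, 2018.

[17] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I* 316 (1993), 573–577.

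[18] D. A. Randell, Z. Cui, A. G. Cohn. A spatial logic based on regions and connection. *KR*, 1992.

[19] M. Sioutis, S. Li, J.-F. Condotta. Efficiently characterizing non-redundant constraints in large real world qualitative spatial networks. *IJCAI*, 2015.
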